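\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,array}
\usepackage{hyperref}

\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}

\begin{document}

\title{A Trichotomy for Binary Networked Public Goods Games with Altruism on Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Trichotomy for BNPG Games with Altruism}
\institute{}
\maketitle

\begin{abstract}
In a Binary Networked Public Goods (BNPG) game with altruism, each player decides whether to invest, taking into account her own benefit and the benefits of some of her neighbours. Maiti and Dey showed that the existence of a Pure Strategy Nash Equilibrium (PSNE) can be decided in polynomial time on trees, and left the case of bounded treewidth open. We determine the complexity of this problem, with numbers encoded in binary, on every minor-closed class of input networks. If the class omits some complete bipartite graph $K_{2,t}$ and some outerplanar graph, the problem is solvable in polynomial time. If the class omits some $K_{2,t}$ but contains all outerplanar graphs, inputs of length $L$ can be solved in time $L^{O(\log L)}$, and the Exponential Time Hypothesis rules out time $L^{o(\log L)}$. On every other minor-closed class the problem is \NP-complete. In particular it is \NP-complete at treewidth two, although without altruism it is polynomial for every fixed treewidth. The algorithms allow asymmetric altruism, and the lower bounds hold for symmetric altruism.
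\end{abstract}

\section{Introduction}

A binary networked public goods (BNPG) game is played by the vertices of a graph, called the input network. A player who invests pays a private cost, and the benefit of a player depends on the number of investors among herself and her neighbours. Vaccination is the usual example. Yu, Kempe and Vorobeychik~\cite{YKV} added altruism to the model: a second network specifies the neighbours whose benefits a player also values. Altruism is symmetric if this network is undirected and asymmetric if it is directed.

Such a game need not have a Pure Strategy Nash Equilibrium (PSNE), and deciding whether it has one is \NP-complete even without altruism~\cite{YZBV,YW}. It is therefore natural to restrict the input network. Without altruism, bounded treewidth suffices for a polynomial-time algorithm~\cite{MDparam,YW}. With altruism, Maiti and Dey~\cite{MD} gave a polynomial-time algorithm for trees and extended it to bounded circuit rank. They stated the case of bounded treewidth as an open problem.

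The difficulty is that an altruistic player does more than count her investing neighbours. She adds up their marginal benefits, and this sum can take exponentially many values. A subtree of a tree contributes to the sum of only one outside player, so it is enough to remember its best contribution. Once a part of the network contributes to two players, their interests may conflict. We bound the number of relevant compromises in terms of edge cuts, and use this bound to classify all minor-closed classes of networks.

\subsection{Contribution}

\begin{table}[ht]
\centering
\begin{tabular}{|m{5.1cm}|m{1.8cm}|m{4.2cm}|}
\hline
Input network & Without altruism & With altruism\\
\hline
Tree, or bounded circuit rank & P & P \cite{MD}\\
\hline
Excludes a fixed $K_{2,t}$ and a fixed outerplanar graph as minors & P & \textbf{P}\\
\hline
Outerplanar, or $K_{2,t}$-minor-free for a fixed $t\ge3$ & P & \textbf{Quasi-polynomial, tight under ETH}\\
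\hline
$K_{2,n}$, or treewidth two & P & \textbf{NP-complete}\\
\hline
\end{tabular}
\smallskip
\caption{Complexity of PSNE existence, with new results in bold. The middle column follows from \cite{MDparam,YW}.}
\end{table}

Throughout, $n$ is the number of players, $L$ is the length of the input in binary, and ETH is the Exponential Time Hypothesis. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\CC$ be a minor-closed class of graphs. Consider the problem of deciding whether a BNPG game with altruism, whose input network lies in $\CC$, has a PSNE.
\begin{enumerate}
\item[(a)] If $\CC$ omits some $K_{2,t}$ and some outerplanar graph, the problem is solvable in polynomial time.
\item[(b)] If $\CC$ omits some $K_{2,t}$ and contains all outerplanar graphs, the problem is solvable in time $n^{O(\log n)}L^{O(1)}$. Assuming ETH, it has no $L^{o(\log L)}$-time algorithm and is not \NP-hard.
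\item[(c)] If $\CC$ contains every $K_{2,t}$, the problem is \NP-complete.
\end{enumerate}
The constants in the running times depend on $\CC$. All three statements hold for both symmetric and asymmetric altruism.
\end{theorem}

Part (a) includes the polynomial-time solvability of trees and of bounded circuit rank~\cite[Theorems 1 and 2]{MD}. It also covers cactus graphs and, more generally, graphs in which every block has bounded circuit rank. Under ETH, no minor-closed class outside part (a) admits a polynomial-time algorithm. Part (c) answers the question on bounded treewidth in the negative, unless $\mathsf P=\NP$.

Both upper bounds come from one algorithm. It runs in time $n^{O(w\lambda)}L^{O(1)}$ on any network of treewidth $w$ in which no two vertices are joined by more than $\lambda$ edge-disjoint paths [Theorem~\ref{thm:dp}]. It is also pseudo-polynomial for every fixed treewidth. We show that $\lambda$ is bounded in case (a) and is $O(\log n)$ in case (b) [Lemmas~\ref{lem:log} and~\ref{lem:const}]. The \NP-completeness at treewidth two [Theorem~\ref{thm:np}] and the ETH lower bound on outerplanar graphs [Theorem~\ref{thm:eth}] hold even for fully homogeneous games.

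\subsection{Related Work}

Yu et al.~\cite{YZBV} began the algorithmic study of PSNE in BNPG games. Yang and Wang~\cite{YW} and Maiti and Dey~\cite{MDparam} treated bounded treewidth without altruism. The closest work to ours is~\cite{MD}. Besides trees and bounded circuit rank, it solves complete graphs, which do not form a minor-closed class. It also uses Knapsack to prove hardness of the network modification problem of~\cite{YKV}. Li et al.~\cite{Li} studied BNPG games with further kinds of prosocial behaviour. Lampis and Lu~\cite{LL} studied PSNE in general graphical games of bounded width, where the payoff tables and the running times are exponential in the degree.

Several of our tools are borrowed. Guessing each player's action and number of investing neighbours, and making a game homogeneous by attaching leaves, follow~\cite{MDparam,MD}. Discarding dominated partial solutions goes back to Nemhauser and Ullmann~\cite{NU}, and K\"onen, R\"oglin and Stuck~\cite{KRS} compute Pareto sets over tree decompositions. Enforcing a condition by a game of matching pennies is a standard device, used for example in~\cite{LL}. Lemma~\ref{lem:const} relies on a theorem of Huynh, Joret, Micek and Wood~\cite{HJMW}, proved independently by Dang and Thomas~\cite{DT}. Kurkofka~\cite{Kur} proved a result in the spirit of that lemma for infinitely edge-connected graphs.

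\section{Preliminaries}

All graphs are finite and simple. We write $[m]=\{1,\dots,m\}$, and $u\sim v$ if $u$ and $v$ are adjacent. Let $\GG=(\VV,\EE)$ be the input network and let $d_v$ be the degree of $v$. The altruistic network $\HH$ gives each player $v$ a set $N_v$ of out-neighbours, all of which are neighbours of $v$ in $\GG$. Symmetric altruism is the special case in which $u\in N_v$ if and only if $v\in N_u$.

For a profile $\mathbf x\in\{0,1\}^{\VV}$, where $x_v=1$ means that $v$ invests, put $k_v=x_v+\sum_{u\sim v}x_u$. The utility of $v$ is
\[
U_v(\mathbf x)=g_v(k_v)+a\sum_{u\in N_v}g_u(k_u)-c_vx_v .
\]
Here $a,c_v\ge0$, and the externality function $g_v$ is non-negative and non-decreasing. The input lists $a$, the costs $c_v$ and the values $g_v(0),\dots,g_v(d_v+1)$ as rationals in binary. The game is \emph{fully homogeneous} if all players have the same cost and the same externality function.

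The numbers $\Delta g_v(j)=g_v(j+1)-g_v(j)$ are the \emph{increments} of $v$. In our constructions we set $g_v(0)=0$ and specify non-negative increments; those left unspecified are zero. The \emph{gain} and the \emph{slack} of $v$ are
\begin{equation}\label{eq:gain}
\gamma_v=\Delta g_v(k_v-x_v)+a\sum_{u\in N_v}\Delta g_u(k_u-x_v),
\qquad
\sigma_v=(2x_v-1)(\gamma_v-c_v).
\end{equation}
We have $U_v(1,x_{-v})-U_v(0,x_{-v})=\gamma_v-c_v$. So $v$ has no profitable deviation exactly when $\sigma_v\ge0$, and we then call $v$ \emph{stable}. A PSNE is a profile in which all players are stable.

\subsection{Standard Definitions and Known Results}

\begin{definition}[Minor]
A minor of a graph is obtained by deleting vertices, deleting edges and contracting edges. A class is minor-closed if it contains all minors of its members.
\end{definition}

\begin{definition}[Outerplanar Graph]
A graph is outerplanar if it has a plane drawing with all vertices on the outer face.
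\end{definition}

\begin{definition}[Maximum Local Edge-Connectivity]
We write $\lambda(G)$ for the largest number of edge-disjoint paths joining two distinct vertices of $G$, with $\lambda(G)=0$ if $G$ has no edges. By Menger's theorem, any two vertices can be separated by deleting at most $\lambda(G)$ edges.
\end{definition}

We refer to~\cite{book} for treewidth, pathwidth and ETH. We use the following results.
\begin{enumerate}
\item[(F1)] Given an $n$-vertex graph of treewidth $w$, a tree decomposition of width at most $2w+1$ can be computed in time $2^{O(w)}n$~\cite{Kor}.
\item[(F2)] For $t\ge2$, a graph with no $K_{2,t}$ minor has treewidth at most $2t-2$~\cite{BLTT}.
\item[(F3)] Let $H_1$ be a graph that becomes a forest after deleting one vertex, and let $H_2$ be outerplanar. There is an integer $p$ such that every $2$-connected graph of pathwidth at least $p$ has $H_1$ or $H_2$ as a minor~\cite{HJMW,DT}.
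\item[(F4)] Under ETH, $3$-colourability of $\nu$-vertex graphs cannot be decided in time $2^{o(\nu)}$~\cite{IPZ}.
\end{enumerate}

\section{Results for Computing Equilibrium}

This section proves the upper bounds of Theorem~\ref{thm:main}. The algorithm of~\cite{MD} for trees keeps the best contribution of each child to the gain of its parent. We keep all undominated vectors of contributions to the players in a bag, and bound their number by an exchange argument.

\begin{theorem}\label{thm:dp}
Consider a BNPG game with asymmetric altruism whose input network has treewidth $w$, maximum degree $D$ and maximum local edge-connectivity $\lambda$. One can find a PSNE, or report that none exists, in time $(D+2)^{O(w\lambda)}L^{O(1)}$. If all numbers $a\Delta g_v(j)$ are integers at most $W$, the running time is also at most $(D+W+2)^{O(w)}L^{O(1)}$.
\end{theorem}

\begin{proof}
We may assume that $\GG$ has an edge, so that $w,\lambda\ge1$. A \emph{state} of $v$ is a pair $(x_v,k_v)\in\{0,1\}\times\{0,\dots,d_v+1\}$, in which $k_v$ is now a guess. Increments of $v$ with an argument outside $\{0,\dots,d_v\}$ are read as zero. Given states of adjacent players $u$ and $v$, define
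\begin{align*}
\omega_v(u)&=\begin{cases}(2x_v-1)\,a\,\Delta g_u(k_u-x_v)&\text{if }u\in N_v,\\0&\text{otherwise,}\end{cases}\\
\theta_v&=(2x_v-1)\bigl(c_v-\Delta g_v(k_v-x_v)\bigr).
\end{align*}
Call $v$ \emph{satisfied} if
\begin{equation}\label{eq:sat}
\sum_{u\sim v}x_u=k_v-x_v\qquad\text{and}\qquad\sum_{u\sim v}\omega_v(u)\ge\theta_v .
\end{equation}
This depends only on the states of $v$ and its neighbours. By~\eqref{eq:gain}, the PSNE correspond exactly to the assignments of states that satisfy every player.

\smallskip\noindent\textbf{Tables.}
By (F1), we can compute a tree decomposition with bags of size at most $2w+2$. Convert it to a nice tree decomposition in which the root and the leaves have empty bags and each edge is introduced at exactly one node~\cite[Chapter 7]{book}. For a node $\tau$, let $X_\tau$ be its bag, and let $G_\tau=(V_\tau,E_\tau)$ consist of the vertices and edges introduced at or below $\tau$. Every edge incident with $V_\tau\setminus X_\tau$ lies in $E_\tau$.

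A \emph{partial solution} at $\tau$ assigns states to $V_\tau$ so that every player in $V_\tau\setminus X_\tau$ is satisfied. Its \emph{signature} lists, for each $v\in X_\tau$, the state of $v$ and the count $\sum_{\{u,v\}\in E_\tau}x_u$. Its \emph{value} is the vector
\[
\Bigl(\sum_{\{u,v\}\in E_\tau}\omega_v(u)\Bigr)_{v\in X_\tau}.
\]
The signature and the value together form its \emph{record}. A record is \emph{dominated} if a different record at $\tau$ has the same signature and a value that is at least as large in every coordinate. The table of $\tau$ consists of the undominated records.

\smallskip\noindent\textbf{Computing the tables.}
The records at a node arise from those at its children as follows.
\begin{itemize}
\item A leaf has the empty record.
\item When $v$ is introduced, append any state of $v$, with count and value zero.
\item When $\{u,v\}$ is introduced, add $x_u$ to the count of $v$ and $\omega_v(u)$ to the value of $v$, and update $u$ in the same way.
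\item When $v$ is forgotten, keep the records in which $v$ has count $k_v-x_v$ and value at least $\theta_v$, and erase the entries of $v$.
\item At a join node, take one record from each child such that the states on the bag agree, and add the counts and the values.
\end{itemize}
Each rule is monotone. If an input record is replaced by one that dominates it, the rule still applies, and the new output equals or dominates the old one. By induction, applying the rules to the tables of the children and removing duplicates and dominated outputs gives the table of the parent. A PSNE exists if and only if the table of the root is non-empty, and one can be recovered by storing pointers. All numbers involved have bit length polynomial in $L$. So this computation takes time polynomial in $L$ and the size of the largest table.

\smallskip\noindent\textbf{Size of the tables.}
Fix a node $\tau$. There are $(D+2)^{O(w)}$ signatures. As long as two vertices of $X_\tau$ lie in one component of $G_\tau$, separate them by deleting at most $\lambda$ edges. After at most $2w+1$ steps we have a set $F$ of at most $(2w+1)\lambda$ edges such that each component of $G_\tau-F$ contains at most one vertex of $X_\tau$. Let $Y$ be the set of endpoints of the edges in $F$.

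Suppose that partial solutions $\alpha$ and $\alpha'$ have the same signature and agree on $Y$. For each component $K$ of $G_\tau-F$, choose $\alpha_K\in\{\alpha,\alpha'\}$. If $K$ contains a vertex of $X_\tau$, choose one with the larger value at that vertex; otherwise choose arbitrarily. Let $\beta$ be the assignment that equals $\alpha_K$ on each $K$.

If $v\in K$, every neighbour of $v$ in $G_\tau$ lies in $K\cup Y$. Hence $\beta$ agrees with $\alpha_K$ on $v$ and on all these neighbours. It follows that $\beta$ is a partial solution with the same signature, and that its value is the coordinatewise maximum of the values of $\alpha$ and $\alpha'$. So if the records of $\alpha$ and $\alpha'$ are both undominated, they are equal.

Each signature therefore has at most $(2D+4)^{|Y|}=(D+2)^{O(w\lambda)}$ undominated records, which proves the first bound. Under the additional hypothesis, every coordinate of a value is an integer in $[-DW,DW]$. This proves the second bound.
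\qed
\end{proof}

It remains to bound $\lambda$ on the classes in parts (a) and (b) of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:log}
Let $t\ge2$. If an $n$-vertex graph $G$ has no $K_{2,t}$ minor, then $\lambda(G)\le1+(t-1)^2\log_2n$.
\end{lemma}

\begin{proof}
We may assume that $G=(V,E)$ is connected. Fix distinct vertices $u$ and $v$. We maintain a partition $V=A\cup M\cup B$ with the following properties: $u\in A$ and $v\in B$, the graphs $G[A]$ and $G[B]$ are connected, and each of $A$ and $B$ has at most $t-1$ vertices with a neighbour in $M$. Initially $A=\{u\}$ and $B=\{v\}$, so at most one edge joins $A$ to $B$.

Consider the paths in $G[M]$ from a neighbour of $A$ to a neighbour of $B$, including paths with one vertex. There are no $t$ vertex-disjoint such paths, since contracting $A$, $B$ and each path would give a $K_{2,t}$ minor. By Menger's theorem, some set $S\subseteq M$ with $|S|\le t-1$ meets all these paths, and there are $|S|$ disjoint such paths, each containing exactly one vertex of $S$. Let $M_A$ be the union of the components of $G[M\setminus S]$ that have a neighbour in $A$, and define $M_B$ in the same way. These two sets are disjoint.

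If $S=\emptyset$, we stop. The only edges leaving $A\cup M_A$ are then the edges from $A$ to $B$, so these edges separate $u$ from $v$.

Otherwise assume by symmetry that $|M_A|\le|M_B|$, and pass to the partition
\[
A'=A,\qquad M'=M_A,\qquad B'=V\setminus(A\cup M_A).
\]
We check that $G[B']$ is connected. Each component of $G[M_B]$ has a neighbour in $B$. Each vertex of $S$ reaches $B$ through $M_B$, or directly, along its Menger path. Each remaining component of $G[M\setminus S]$ in $B'$ has no neighbour in $A\cup B$, so it has one in $S$. Moreover, the vertices of $B'$ with a neighbour in $M'$ all lie in $S$. The new partition thus has the required properties.

An edge from $A$ to $B'\setminus B$ joins one of the at most $t-1$ vertices of $A$ with a neighbour in $M$ to a vertex of $S$. So the number of edges between the two outer parts grows by at most $(t-1)^2$. Since $|M'|+1\le(|M|+1)/2$, we stop after at most $\log_2n$ steps.
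\qed
\end{proof}

\begin{lemma}\label{lem:const}
For every $t\ge2$ and every outerplanar graph $H$, the value $\lambda(G)$ is bounded over all graphs $G$ that have neither $K_{2,t}$ nor $H$ as a minor.
\end{lemma}

\begin{proof}
Define $f(0)=0$ and $f(p)=(2p+1)\bigl(1+(t-1)f(p-1)\bigr)$. We first show by induction that a $K_{2,t}$-minor-free graph $G$ of pathwidth at most $p$ has $\lambda(G)\le f(p)$. For $p=0$ the graph has no edges.

Let $p\ge1$, and take a path decomposition $X_1,X_2,\dots$ of width at most $p$ and a family of edge-disjoint $u$--$v$ paths. Let $X_i,\dots,X_j$ be the bags that contain $u$, and put
\[
U=X_i\cup\dots\cup X_j,\qquad Z=(X_i\cup X_j\cup\{v\})\setminus\{u\}.
\]
Then $|Z|\le2p+1$, and $G[U]-u$ has pathwidth at most $p-1$. Follow each path from $u$ and truncate it at its first vertex in $Z$. The vertex $u$ and the vertices of $U\setminus(X_i\cup X_j)$ have all their neighbours in $U$, so the truncated paths lie in $G[U]$.

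Fix $z\in Z$ and consider the truncated paths that end at $z$. At most one of them is the edge $\{u,z\}$. After deleting this edge, if it exists, $G$ has at most $t-1$ internally disjoint $u$--$z$ paths, because it has no $K_{2,t}$ minor. So a set of at most $t-1$ vertices other than $u$ and $z$ meets all the remaining truncated paths to $z$. Those passing through one such vertex $y$ contain edge-disjoint $y$--$z$ paths in $G[U]-u$, and hence number at most $f(p-1)$. Summing over $y$ and $z$ bounds the size of the family by $f(p)$.

Now let $G$ be as in the lemma. Deleting a vertex on the side of size two turns $K_{2,t}$ into a star. By (F3), all blocks of $G$ therefore have pathwidth at most some $p\ge1$ that depends only on $t$ and $H$. For distinct vertices $u,v$ in one component, there are a block containing $u$ and a vertex $v'\ne u$ of that block such that every $u$--$v$ path begins with a $u$--$v'$ path inside the block. Hence $\lambda(G)\le f(p)$.
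\qed
\end{proof}

Theorem~\ref{thm:dp}, the two lemmas and (F2) give the following.

\begin{corollary}\label{cor:alg}
Let $t\ge2$. On input networks with no $K_{2,t}$ minor, PSNE existence with asymmetric altruism can be decided in time $n^{O(t^3\log n)}L^{O(1)}$. If $t$ is fixed and a fixed outerplanar graph is also excluded as a minor, it can be decided in polynomial time.
\end{corollary}

\section{Results on Hardness}

This section proves the lower bounds. Every game that we construct has symmetric altruism and $a=1$. The two lemmas marked ($\star$) are proved in the appendix.

Maiti and Dey~\cite{MDparam,MD} make a game homogeneous by attaching leaves that move different players into different ranges of one externality function. The next lemma adapts their idea to PSNE existence with altruism and unequal costs.

\begin{lemma}[$\star$]\label{lem:hom}
A game with symmetric altruism and $a=1$ can be transformed in polynomial time into a fully homogeneous game of the same kind that has a PSNE if and only if the original game has one. The new input network is obtained by repeatedly attaching leaves.
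\end{lemma}

Without altruism, PSNE existence is polynomial for every fixed treewidth~\cite{MDparam,YW}. We show that altruism makes it hard on networks with a vertex cover of size two.

\begin{theorem}\label{thm:np}
PSNE existence with symmetric altruism is \NP-complete on the input networks $K_{2,t}$, $t\ge1$. It is also \NP-complete for fully homogeneous games on networks of treewidth two.
\end{theorem}

\begin{proof}
A profile can be checked in polynomial time. For hardness we reduce from \textsc{Subset Sum}. Let $s_1,\dots,s_m$ be positive integers with sum $S$, and let the target $T$ satisfy $0<T<S$. Put $K=2S+1$. The input network is $K_{2,3m+2}$, and its two hubs are $h$ and $h'$. The players are as follows.
\begin{itemize}
\item The hub $h$ has increments $\Delta g_h(j)=K\lfloor j/(m+1)\rfloor$ and cost $K+T$.
\item The hub $h'$ has zero increments and cost $S+T$.
\item For $i\in[m]$, the \emph{item} $u_i$ has increments $\Delta g_{u_i}(j)=js_i$ and cost $K+s_i$.
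\item There are $2m+2$ \emph{observers}, each of cost $1$. Their increments at $0,1,2$ are $(2,0,0)$ for half of them and $(2,2,0)$ for the other half.
\end{itemize}
The altruistic network joins every item to both hubs and has no other edges.

Let $\xi=x_h+x_{h'}$ and $X=\sum_is_ix_{u_i}$. Each observer has a unique stable action, determined by $\xi$. When all observers are stable, exactly $(m+1)(2-\xi)$ of them invest. As there are only $m$ items, \eqref{eq:gain} then gives
\[
\gamma_h=K(2-\xi)+X+Sx_{h'},\qquad\gamma_{h'}=X+Sx_h .
\]
If $(x_h,x_{h'})=(0,0)$, then $\gamma_h\ge2K>c_h$. If $(x_h,x_{h'})=(0,1)$, then $\gamma_h\ge K+S>c_h$. If $(x_h,x_{h'})=(1,1)$, then $\gamma_h\le2S<c_h$. In each of these cases $h$ is not stable.

Let $(x_h,x_{h'})=(1,0)$. Then $h$ is stable if and only if $X\ge T$, and $h'$ is stable if and only if $X\le T$. For each item, $k_h-x_{u_i}$ lies between $m+2$ and $2m+1$. So $\gamma_{u_i}=s_i+K=c_{u_i}$, and the item is stable with either action. Hence a PSNE exists if and only if some subset of the numbers has sum $T$.

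Attaching leaves does not raise the treewidth above two, so the second statement follows from Lemma~\ref{lem:hom}.
\qed
\end{proof}

We next show that the exponent in Corollary~\ref{cor:alg} must grow like $\log n$ on outerplanar graphs, assuming ETH. The reduction passes through an intermediate problem.

\begin{definition}[Menu System]
A menu system consists of a graph $F$ and, for each vertex $v$, a type $b(v)\in\{0,1\}$ and a non-empty list of integer triples, called its menu. A solution selects a triple $(\varphi_v^0,\varphi_v^1,r_v)$ from each menu so that
\begin{equation}\label{eq:menu}
\sum_{u\sim v}\varphi_u^{b(v)}\ge r_v\qquad\text{for every vertex $v$ of $F$.}
\end{equation}
\end{definition}

Thus $v$ offers $\varphi_v^\beta$ to each neighbour of type $\beta$, and requires a total of $r_v$ from its neighbours. The two offers reflect~\eqref{eq:gain}: an investing neighbour of $v$ sees $\Delta g_v(k_v-1)$, while a non-investing neighbour sees $\Delta g_v(k_v)$.

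\begin{lemma}[$\star$]\label{lem:game}
Given a menu system on an outerplanar graph, one can construct in polynomial time a BNPG game with symmetric altruism, $a=1$ and an outerplanar input network, which has a PSNE if and only if the menu system has a solution.
\end{lemma}

The next lemma is the main step. It represents each variable of a constraint problem by a flow around a cycle. Every two of the cycles share an edge, on which their constraint is checked, but no vertex has to choose the values of more than two variables.

\begin{lemma}\label{lem:csp}
Let $q\ge3$, and let a non-empty relation $R_{ij}\subseteq[M]^2$ be given for all $1\le i<j\le q$. In time $(2^qM)^{O(1)}$ one can construct a menu system on an outerplanar graph that has a solution if and only if some $y\in[M]^q$ satisfies $(y_i,y_j)\in R_{ij}$ for all $i<j$.
\end{lemma}

\begin{proof}
We give the edges of $F$ directions and labels, which serve only to describe the construction. Each vertex $v$ has two \emph{ports}, $(v,0)$ and $(v,1)$. An edge between $u$ and $v$ \emph{uses} the ports $(u,b(v))$ and $(v,b(u))$. At most one port of each vertex will be \emph{reserved}.

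\smallskip\noindent\textbf{The graph.}
Start with a directed \emph{base cycle} of length $4\binom q2$ whose vertices have types $0,0,1,1,0,0,1,1,\dots$ in order. Label each base edge with a two-element subset of $[q]$, so that every such subset occurs. The two neighbours of a base vertex have different types, so its two base edges use different ports of that vertex. Reserve the port used by the outgoing edge.

To attach an \emph{ear with label $\{h\}$} to a directed edge $uv$, add a directed path $u\,z_1z_2z_3z_4\,v$ with four new vertices, and give its five edges the label $\{h\}$. Choose $b(z_1)$ and $b(z_4)$ so that the ports $(u,b(z_1))$ and $(v,b(z_4))$ are unreserved. Put
\[
b(z_2)=1-b(u),\qquad b(z_3)=1-b(v),
\]
and reserve $(z_1,b(u))$ and $(z_4,b(v))$. The three middle edges of the ear then use only unreserved ports.

Over each base edge, with label $\{i,j\}$ say, perform $q-2$ rounds. List $[q]\setminus\{i,j\}$ as $h_1,\dots,h_{q-2}$, and let $P_0$ be the base edge. In round $\ell$, attach an ear with label $\{h_\ell\}$ to every edge of $P_{\ell-1}$. These ears form a directed path $P_\ell$ with the same ends as $P_0$.

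The resulting graph $F$ has $4\binom q25^{q-2}$ vertices. It is outerplanar, since each ear can be drawn in the outer face next to its edge, and no edge receives two ears. For each $i\in[q]$, the edges whose label contains $i$ form a directed cycle $C_i$.

\smallskip\noindent\textbf{Coefficients.}
Let $e_1,\dots,e_q$ be the unit vectors of $\mathbb Z^q$. We assign a vector $\pi(v,\beta)\in\mathbb Z^q$ to each port, in order of creation. At a base vertex whose outgoing base edge has label $\{i,j\}$, the reserved port gets $e_i+e_j$ and the other port gets $0$. In an ear $u\,z_1z_2z_3z_4\,v$ with label $\{h\}$, every unreserved port of $z_s$ gets $-s\,e_h$, and the reserved ports get
\[
\pi(z_1,b(u))=\pi(u,b(z_1))-e_h,\qquad
\pi(z_4,b(v))=\pi(v,b(z_4))+e_h .
\]
With these choices, every directed edge $uv$ with label $J$ satisfies
\begin{equation}\label{eq:grad}
\pi(u,b(v))-\pi(v,b(u))=\sum_{i\in J}e_i .
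\end{equation}
Let $I(v)$ be the set of coordinates in which $\pi(v,0)$ or $\pi(v,1)$ is non-zero. The vector of an unreserved port has at most one non-zero entry, of absolute value at most $4$. Hence $|I(v)|\le2$ for every $v$, and all entries have absolute value at most $5$.

\smallskip\noindent\textbf{Menus.}
Put $B=10M|V(F)|$, and write $\langle\zeta\rangle=\sum_i\zeta_iB^{i-1}$ for $\zeta\in\mathbb Z^q$. A \emph{local assignment} at $v$ is a map $y^v\colon I(v)\to[M]$. If $v$ is a base vertex with $I(v)=\{i,j\}$ and $i<j$, we also require $(y^v_i,y^v_j)\in R_{ij}$. For a local assignment and $\beta\in\{0,1\}$, define
\[
\Phi_v^\beta=\sum_{i\in I(v)}\pi(v,\beta)_i\,y^v_i\,e_i,\qquad
\varphi_v^\beta=\langle\Phi_v^\beta\rangle,\qquad
r_v=\sum_{u\sim v}\varphi_v^{b(u)} .
\]
The menu of $v$ lists the resulting triples, of which there are at most $M^2$. The numbers have $O(q\log B)$ bits, so the construction takes time $(2^qM)^{O(1)}$.

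Fix a local assignment at each vertex. For adjacent $u$ and $v$, define the \emph{flow}
\[
f(u,v)=\Phi_u^{b(v)}-\Phi_v^{b(u)}=-f(v,u),
\]
and let $\delta_v=\sum_{u\sim v}f(u,v)$. Condition~\eqref{eq:menu} at $v$ says that $\langle\delta_v\rangle\ge0$. Since $\sum_v\delta_v=0$, it holds at all vertices if and only if $\langle\delta_v\rangle=0$ for all $v$. Each coordinate of $\delta_v$ has absolute value at most $10M(|V(F)|-1)<B$. If $\langle\delta_v\rangle=0$, a first non-zero coordinate of $\delta_v$ would be divisible by $B$, so $\delta_v=0$. The selection is therefore a solution if and only if the flow is conserved in every coordinate at every vertex.

\smallskip\noindent\textbf{Correctness.}
Suppose that $y$ satisfies all the relations, and use its restrictions as the local assignments. By~\eqref{eq:grad}, coordinate $i$ of the flow equals $y_i$ along $C_i$ and is zero elsewhere. So the flow is conserved.

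Conversely, suppose that the flow is conserved, and fix $i\in[q]$. Call an edge outside $C_i$ \emph{stray} if it uses a port whose vector is non-zero in coordinate $i$. Only stray edges and edges of $C_i$ can carry flow in this coordinate.

Base edges and middle edges of ears are never stray. So a stray edge is the first or last edge of an ear with label $\{h\}$, where $h\ne i$. It joins an end $u$ of this ear to a new vertex $z$ of the ear. By~\eqref{eq:grad}, its two ports have the same $i$-th coefficient, and its port at $u$ is unreserved. Hence $u$ was created in an ear with label $\{i\}$, and lies on $C_i$. The vertex $z$ was created over the same base edge in a later round, so it does not lie on $C_i$.

Every stray edge thus joins a vertex of $C_i$ to a vertex $z$ outside $C_i$, and is the only edge from $z$ to a vertex of an earlier round. It follows that no other edge at $z$ is stray or belongs to $C_i$. By conservation at $z$, the stray edge carries no flow in coordinate $i$.

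Coordinate $i$ of the flow is therefore supported on $C_i$, and by conservation it has a constant value $y_i$ along $C_i$. On a base edge $uv$ with label $\{i,j\}$, $i<j$, we have $f(u,v)=y^u_ie_i+y^u_je_j$. So $(y_i,y_j)=(y^u_i,y^u_j)\in R_{ij}$. Every pair occurs as a label, and hence $y$ satisfies all the relations.
\qed
\end{proof}

\begin{theorem}\label{thm:eth}
Assuming ETH, PSNE existence with symmetric altruism cannot be decided in time $L^{o(\log L)}$ on outerplanar input networks, even for fully homogeneous games.
\end{theorem}

\begin{proof}
We apply the usual grouping of vertices to an instance of $3$-colourability with $\nu\ge9$ vertices. Let $q=\lceil\sqrt\nu\rceil$. Add isolated vertices until there are $q^2$, and split the vertices into $q$ groups of size $q$. Identify the colourings of each group with $[M]$, where $M=3^q$. Let $R_{ij}$ consist of the pairs of colourings that properly colour the subgraph induced by groups $i$ and $j$. If some $R_{ij}$ is empty, the graph is not $3$-colourable.

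Otherwise apply Lemmas~\ref{lem:csp}, \ref{lem:game} and~\ref{lem:hom} in turn. Attaching leaves preserves outerplanarity. So in time $2^{O(q)}$ we obtain a fully homogeneous game on an outerplanar network that has a PSNE if and only if the graph is $3$-colourable. Its length is $L\le2^{O(q)}$. An $L^{o(\log L)}$-time algorithm would decide $3$-colourability in time $2^{o(q^2)}=2^{o(\nu)}$, contrary to (F4).
\qed
\end{proof}

We can now prove the main theorem.

\begin{proof}[of Theorem~\ref{thm:main}]
A minor-closed class that omits $K_{2,t}$ contains no graph with a $K_{2,t}$ minor, and we may take $t\ge2$. So Corollary~\ref{cor:alg} gives the algorithms in (a) and (b). Theorem~\ref{thm:eth} gives the lower bound in (b). If the problem in (b) were \NP-hard, then $3$-colourability could be decided in time $2^{O(\log^2\nu)}$, contrary to (F4). Part (c) follows from Theorem~\ref{thm:np}. Symmetric altruism is a special case of asymmetric altruism, so all the bounds apply to both.
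\qed
\end{proof}

\section{Conclusion and Future Work}

We classified PSNE existence in BNPG games with altruism on all minor-closed classes of input networks. Assuming ETH, the graphs $K_{2,t}$ and the outerplanar graphs are the only two obstacles to a polynomial-time algorithm. The first family makes the problem \NP-complete, while the second alone makes it quasi-polynomial.

Two questions remain. Our reduction to fully homogeneous games attaches leaves, which can take a network out of a given minor-closed class, so the classification for these games may be different. Also, the exponent in Theorem~\ref{thm:dp} is $O(w\lambda)$, and we do not know whether $O(w+\lambda)$ can be achieved.

\appendix
\section{Missing Proofs}

\begin{proof}[of Lemma~\ref{lem:hom}]
We first make the costs equal. Extend each table of increments by zeros. Let $\Gamma$ be an integer larger than all costs and increments, and put $c=4\Gamma$. Attach two leaves to each player $v$, joined to $v$ in both networks. Give these leaves cost $c$ and the constant increment $(c-c_v)/2$, and then change the cost of $v$ to $c$.

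A new leaf has gain at most $3\Gamma<c$, so it is stable exactly when it does not invest. When no new leaf invests, the counts $k_v$ of the original players are unchanged, and both the gain and the cost of $v$ have grown by $c-c_v$. So the existence of a PSNE is preserved.

Let $v_1,\dots,v_m$ be the players of the resulting game, where $m\ge3$. Attach $im$ further leaves of cost $c$ to $v_i$, in the input network only. Give every player the function $g$ defined by
\[
\Delta g(0)=\Delta g(1)=c+1,\qquad
\Delta g(im+j)=\Delta g_{v_i}(j)\quad(i\in[m],\ 0\le j<m).
\]
Each of these further leaves has gain $c+1$, so it is stable exactly when it invests. When they all invest, $k_{v_i}$ has grown by $im$. Before this step, every argument of $\Delta g_{v_i}$ in~\eqref{eq:gain} lay between $0$ and $m-1$. So the gains of $v_1,\dots,v_m$ are unchanged, and the existence of a PSNE is again preserved.
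\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:game}]
Let $F$ be the graph of the menu system. In this proof, $\sim$ and $\deg$ refer to $F$. Let $R\ge1$ be an integer that bounds the absolute values of all menu entries, let $m^*$ be the largest size of a menu, and put
\[
Q=(|V(F)|+2m^*+7)R .
\]
We start with $\GG=\HH=F$. Edges added below belong only to $\GG$, unless we say otherwise.

\smallskip\noindent\textbf{Guards.}
Let $Z$ be a set of players and let $s\ge0$ be an integer. A \emph{guard on $(Z,s)$} consists of two new players $p$ and $p'$ of cost $1$. The player $p$ is adjacent to $p'$ and to all of $Z$. We set $\Delta g_{p'}(0)=2$, and $\Delta g_p(j)=2$ for all $j>s$.

Write $x(Z)=\sum_{z\in Z}x_z$. The player $p'$ is stable if and only if $x_{p'}=1-x_p$. The unique stable action of $p$ is $1$ if $x(Z)+x_{p'}>s$, and $0$ otherwise. If $x(Z)=s$, the latter condition says that $x_p=x_{p'}$, so the two players cannot both be stable. If $x(Z)\ne s$, exactly one pair of actions makes both stable, and in it $x_p=1$ if and only if $x(Z)>s$.

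\smallskip\noindent\textbf{Construction.}
Fix a vertex $v$ of $F$. Write $b=b(v)$, and let its menu be $(\varphi^0_j,\varphi^1_j,r_j)_{j\in[m]}$. Add a guard on $(\{v\},1-b)$. For each $j\in[m]$, add a \emph{row} of $2(m+j)$ new players, all adjacent to $v$, and add a guard on $(\{z,z'\},1)$ for every two consecutive players $z,z'$ of the row.

The first player $\ell_j$ of row $j$ is its \emph{leader}. We put the edge $\{v,\ell_j\}$ in $\HH$ as well. The leader has cost $6R$ and increments
\[
\Delta g_{\ell_j}(0)=\Delta g_{\ell_j}(1)=2R,\qquad
\Delta g_{\ell_j}(2)=2R-(2b-1)(r_j+\varphi^b_j),
\]
all of which lie in $[0,4R]$. The other players of the row have cost zero and zero increments, so they are always stable.

Put $\kappa=2b+\sum_{u\sim v}b(u)$ and $K_j=\kappa+2(m+j)$ for $j\in[m]$. Define
\[
\Delta g_v(K_j-1)=Q+\varphi^1_j,\qquad\Delta g_v(K_j)=R-\varphi^0_j ,
\]
and let all other increments of $v$ equal $(1-b)Q$. The numbers $K_j$ are distinct and have the same parity, so this is well defined. All increments of $v$ lie in $[0,Q+R]$. Finally, set
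\[
c_v=\begin{cases}2Rm+(\deg v+1)Q&\text{if }b=1,\\2Rm+(\deg v+1)R&\text{if }b=0.\end{cases}
\]

Doing this for every $v$ takes polynomial time. A row and the players $p$ of its guards form a path, and this path together with $v$ induces a subgraph of a fan. The network $\GG$ is obtained from $F$ by attaching such graphs at single vertices and by attaching leaves. Hence it is outerplanar.

\smallskip\noindent\textbf{The slack of a vertex.}
Call a profile \emph{regular} if all players of all guards are stable. In a regular profile, each $v\in V(F)$ plays $b(v)$, and so does the player $p$ of the guard on $(\{v\},1-b(v))$. All players of a row take a common action, which the players $p$ of its guards also take. Conversely, any choice of a common action for each row extends to a regular profile.

Fix a regular profile and a vertex $v$, with the notation above. Let $J\subseteq[m]$ be the set of investing rows of $v$. Then
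\[
k_v=\kappa+\sum_{j\in J}2(m+j).
\]
One row has at most $4m$ players, and two rows together have more than $4m$. So $k_v=K_j$ if and only if $J=\{j\}$. In that case we say that $v$ \emph{selects} its $j$-th triple.

For $u\in V(F)$, put
\[
\psi^0_u=R-\Delta g_u(k_u),\qquad\psi^1_u=\Delta g_u(k_u-1)-Q,
\]
where $\psi^1_u$ is needed only when $k_u\ge1$. Both numbers are at most $R$. If $v$ selects its $j$-th triple, then $\psi_v^\beta=\varphi^\beta_j$ for $\beta\in\{0,1\}$. Suppose that $v$ selects no triple. Since $k_v$ has the parity of $\kappa$, we then have $\Delta g_v(k_v-b)=(1-b)Q$, and so $\psi^b_v\le R-Q$.

The neighbours of the leader $\ell_j$ are $v$ and one guard player, whose action equals $x_{\ell_j}$. So the leader contributes $\Delta g_{\ell_j}(2x_{\ell_j})$ to the gain of $v$. Substituting into~\eqref{eq:gain} gives, for either value of $b$,
\begin{equation}\label{eq:slack}
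\sigma_v=\psi^b_v+\sum_{u\sim v}\psi^b_u-\sum_{j\in J}(r_j+\varphi^b_j).
\end{equation}

\smallskip\noindent\textbf{Correctness.}
Suppose that the game has a PSNE. This profile is regular. If some vertex $v$ selected no triple, then~\eqref{eq:slack} would give
\[
\sigma_v\le R-Q+R\deg v+2Rm<0 .
\]
So every vertex $v$ selects a triple, which we denote by $(\varphi^0_v,\varphi^1_v,r_v)$. Equation~\eqref{eq:slack} becomes
\begin{equation}\label{eq:final}
\sigma_v=\sum_{u\sim v}\varphi^{b(v)}_u-r_v .
\end{equation}
All slacks are non-negative, so the selected triples solve the menu system.

Conversely, take a solution of the menu system, and consider the regular profile in which every vertex selects its triple from this solution. The vertices of $F$ are stable by~\eqref{eq:final}. An investing leader attached to $v$ has gain at least $\Delta g_v(k_v-1)\ge Q-R\ge6R$. A non-investing leader attached to $v$ has gain at most $4R+\Delta g_v(k_v)\le6R$. So the leaders are stable. The guards and the remaining players of the rows are stable too, and the profile is a PSNE.
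\qed
\end{proof}

\end{document}
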